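\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tf}{\widetilde f}
\newcommand{\hH}{\widehat H}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\agr}{\mathrm{agr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\infl}{\mathsf{Infl}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cl}[theo]{Claim}
\newtheorem{obs}[theo]{Observation}
\newtheorem{fact}[theo]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{alg}{Algorithm}

\title{The Price of Finite Precision in Junta Testing over the Reals}
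\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arora, Bhattacharyya, George John and Sen (2026) test whether a real function on $\R^n$ is a $k$-junta, or is $\eps$-far from one in Gaussian $\ell_1$-distance, when each answer may be wrong by $\eta=O(\eps/k^2)$. They ask whether larger errors can be allowed, and whether other concentrated distributions can replace the Gaussian. We prove limits in both directions. Functions take values in $[-1,1]$, and both $\eps$ and the relative error $\lambda=\eta/\eps$ are at most small constants.

We construct an isotropic distribution in dimension $16^k$, with the same radial law as the Gaussian, under which testing takes $2^{\Omega(\lambda^2k)}$ queries. This holds for adaptive, two-sided testers that know the distribution. One-sided testers need $2^{\Omega(\lambda k)}$ queries. Both bounds also hold for distribution-free testers in every dimension $n\ge 2k$. They are nearly optimal: up to a factor $\poly(k/\eps)\log n$, we give distribution-free testers with $2^{O(\lambda^2k\log^2(1/\lambda))}$ and $2^{O(\lambda k)}$ queries, respectively. Under the Gaussian itself, for $n\ge2k$, the one-sided query complexity is $2^{\Theta(\lambda\sqrt k)}$ up to a factor $\poly(k/\eps)$.
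\end{abstract}

\section{Introduction}

A property tester~\cite{BLR93,GGR98} evaluates a function at a few points and decides whether it has some property or is far from having it. When the values are real numbers, the evaluations are themselves inexact. The effect of this has been studied mainly for algebraic properties, such as linearity and low degree~\cite{EKR01,ABF23}.

Arora, Bhattacharyya, George John and Sen~\cite{ABJS26} recently took up sparse representations in this setting. One of them is the class of \emph{$k$-juntas}, the functions that depend on at most $k$ coordinates. They give a one-sided junta tester for the Gaussian distribution with $\widetilde O(k/\eps)$ queries, provided that the error $\eta$ in each answer is below $\min\{O(\eps/k^2),O(1/(k\log k)^2)\}$. Their lower bound, $\Omega(k+1/\eps)$, concerns exact queries. It does not say whether a restriction of this kind on $\eta$ is needed. They ask if the restriction can be relaxed, and if their results extend to other concentrated distributions.

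We show that finite precision has an exponential price, and that the two questions are linked: the size of the exponent depends on the distribution.

\paragraph*{Our problem setting}
Let $\cD$ be a distribution on $\R^n$. A function $f$ is \emph{$\eps$-far} under $\cD$ if $\E_{x\sim\cD}|f(x)-g(x)|\ge\eps$ for every $k$-junta $g$.

\begin{defi}[Testing with approximate queries]
An \emph{$\eta$-approximate oracle} for $f$ is a fixed function $\tf$ with $|\tf-f|\le\eta$ everywhere. A \emph{tester} is given $n,k,\eps,\eta$ and may query $\tf$ adaptively at arbitrary points. For every such oracle, it must accept with probability at least $2/3$ if $f$ is a $k$-junta, and reject with probability at least $2/3$ if $f$ is $\eps$-far. It is \emph{one-sided} if it accepts $k$-juntas with probability $1$.
\end{defi}

Our bounds are governed by the \emph{relative error} $\lambda\triangleq\eta/\eps$. Throughout the paper, $1\le k<n$, $0<\eps\le1/16$ and $\lambda\le\lambda_0$, where $\lambda_0\le2^{-10}$ is a sufficiently small absolute constant.

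\paragraph*{Boundedness}
Testing in $\ell_1$-distance needs a bound on the function, as observed in~\cite{ABJS26}. We take all functions under test to be measurable with range $[-1,1]$. Our hard instances are bounded by $16\eps$.

\paragraph*{Choice of reference distribution}
A \emph{$\cD$-tester} is designed for one known distribution $\cD$. A \emph{distribution-free} tester must work for every $\cD$ and sees $\cD$ only through samples. Each sample is charged as a query.

\section{Our results}

\subsection{Testing under other concentrated distributions}

With exact queries, the distribution has little effect on the complexity of adaptive junta testing on the Boolean cube. Under the uniform distribution, Fischer et al.~\cite{FKR04} gave a $\poly(k/\eps)$-query tester, Blais~\cite{Bla09} reached $O(k\log k+k/\eps)$, and Sa\u{g}lam~\cite{Sag18} proved an $\Omega(k\log k)$ lower bound. For unknown distributions, Liu et al.~\cite{LCS18} gave a one-sided tester with $\widetilde O(k^2)/\eps$ queries, and Bshouty~\cite{Bsh19} gave a two-sided one with $\widetilde O(k/\eps)$. The exponential lower bound of~\cite{LCS18} applies only to non-adaptive testers.

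Approximate queries change this, even for adaptive testers and a known distribution.

\begin{theo}[Informal, see Theorems~\ref{thm:known} and~\ref{thm:unknown}]\label{thm:intro-lb}
For all large $k$ there is an explicit distribution $\cD^*$ on $\R^n$, $n=16^k$, with the following properties. Any three coordinates are independent standard Gaussians, and $\|x\|_2$ has the same law as under $\cN(0,I_n)$. Every $\cD^*$-tester makes $2^{\Omega(\lambda^2k)}$ queries, and every one-sided $\cD^*$-tester makes $2^{\Omega(\lambda k)}$ queries. The same bounds hold for distribution-free testers whenever $n\ge2k$.
\end{theo}

In~\cite{ABJS26}, a distribution is called concentrated when a ball of a given radius holds most of its mass. In that sense $\cD^*$ is exactly as concentrated as the Gaussian. The next result shows that no distribution is much harder.

\begin{theo}[Informal, see Theorem~\ref{thm:df}]
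There is a distribution-free tester with $2^{O(\lambda^2k\log^2(1/\lambda))}\poly(k/\eps)\log n$ queries, and a one-sided one with $2^{O(\lambda k)}\poly(k/\eps)\log n$ queries.
\end{theo}

The dependence on $n$ cannot be dropped. Over the reals, distribution-free testers need $\Omega(\log(n/k))$ queries even when $\eta=0$ (Theorem~\ref{thm:unknown}).

The closest earlier lower bounds are for \emph{tolerant} testing of Boolean juntas under the uniform distribution. At constant gap, its non-adaptive complexity is $2^{\widetilde\Theta(\sqrt k)}$~\cite{CDL24,NP24}, while $2^{\widetilde O(k^{1/3})}$ adaptive queries suffice~\cite{CPS25}. The adaptive lower bounds of~\cite{CP23,TY26} are superpolynomial when the gap tends to zero. For general distributions, computational hardness was proved in~\cite{BKST23}. In these works a fraction of the values is corrupted completely, which an approximate oracle cannot do. We know of no earlier superpolynomial lower bound for junta testing with approximate queries.

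\subsection{Testing under the Gaussian}

For the distribution and the type of error considered in~\cite{ABJS26}, we determine the exponent up to a constant factor.

\begin{theo}[Informal, see Theorems~\ref{thm:gauss-ub} and~\ref{thm:gauss-lb}]
For $n\ge2k$, every one-sided $\cN(0,I_n)$-tester makes $2^{\Omega(\lambda\sqrt k)}$ queries. There is a one-sided, non-adaptive $\cN(0,I_n)$-tester with $2^{O(\lambda\sqrt k)}\poly(k/\eps)$ queries.
\end{theo}

So, for constant $\eps$ and $n\ge2k$, one-sided Gaussian testing with $\poly(k)$ queries is possible if and only if $\eta=O(\eps\log k/\sqrt k)$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|c|}
\hline
Distribution & Error & Lower bound & Upper bound\\
\hline
Worst case & two-sided & $2^{\Omega(\lambda^2k)}$ & $2^{O(\lambda^2k\log^2(1/\lambda))}\log n$\\
Worst case & one-sided & $2^{\Omega(\lambda k)}$ & $2^{O(\lambda k)}\log n$\\
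Gaussian & one-sided & $2^{\Omega(\lambda\sqrt k)}$ & $2^{O(\lambda\sqrt k)}$\\
\hline
\end{tabular}
\caption{Query complexity at relative error $\lambda=\eta/\eps$. The upper bounds omit a factor $\poly(k/\eps)$. The lower bounds need $n\ge2k$, and in the first two rows we take $n=16^k$ if the distribution is known.}
\end{table}

\subsection*{Discussion}
\begin{itemize}
\item A factor $\log^2(1/\lambda)$ separates the exponents in the first row. For constant $\eps$ and $\log n\le\poly(k)$, the largest $\lambda$ that allows distribution-free testing with $\poly(k)$ queries therefore has order between $1/\sqrt{k\log k}$ and $\sqrt{(\log k)/k}$.
\item We do not determine the two-sided complexity under the Gaussian.
\item We have not optimized polynomial factors or running times. In particular, our testers do not keep the near-linear query bound of~\cite{ABJS26}.
\item The distribution $\cD^*$ has exponential dimension and is not log-concave. We do not know whether a known distribution can be as hard without these features.
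\end{itemize}

\subsection{New Technical Contributions}

\paragraph*{Lower bounds:}
Hiding a random set behind a concentration bound is a standard device in submodular optimization~\cite{SF11}, also with erroneous oracles~\cite{HS16,HS17}. Our contribution is a pair of instances to which it applies although one is a junta, the other is far from all juntas, and both live on one known distribution. The analysis uses Fourier hashing in the style of~\cite{GOS11}. The version for unknown distributions uses Shamir's secret sharing~\cite{Sha79}.

\paragraph*{Testers:}
The two-sided tester rests on a fractional procedure for discarding coordinates, which seems to be new. The one-sided testers change sparse random sets of coordinates, as in~\cite{FKR04}. Blais et al.~\cite{BCE19} used the density of such sets to trade queries for tolerance. For general distributions we combine this with a halving argument~\cite{Lit88} and the planting trick of~\cite{AC08}. For the Gaussian we prove a Poincar\'e-type inequality for large jumps (Lemma~\ref{lem:jump}). It is related to reverse hypercontractivity~\cite{MOS13}, and its proof uses a sequential coupling in the spirit of~\cite{Mar86,EMM20}.

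\subsection*{Organization of the paper}
Section~\ref{sec:overview} outlines the proofs and Section~\ref{sec:prelim} collects the tools. The testers appear in Sections~\ref{sec:df} and~\ref{sec:gauss}. Section~\ref{sec:lb} proves the lower bounds and can be read independently of the testers.

\section{Technical Overview}\label{sec:overview}

\paragraph{Lower bounds}
The distribution $\cD^*$ is the Gaussian conditioned on its sign pattern being a Hadamard codeword or the negation of one. A far function decodes the sign pattern, looks up a random sign for the codeword, and scales it by the quality of the decoding. A junta can imitate this from $k$ random coordinates inside a hidden affine subspace. It learns an $\Omega(k)$-bit hash of the codeword, which suffices to supply a random sign. It also estimates the quality to within $O(\lambda)$, except with probability $2^{-\Omega(\lambda^2k)}$, and the oracle's error absorbs the difference. The delicate point is that a string far from the code must not look like a codeword on the hidden coordinates.

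\paragraph{Distribution-free testing}
The tester looks for $k$ coordinates such that zeroing all the others hardly changes $\tf$. Every step of the search may lose $O(\eta)$, so only $O(1/\lambda)$ steps are affordable. We therefore keep each coordinate with some probability, and lower many probabilities at once by about $1/m$ standard deviations. A junta notices only $k$ of these changes. Hence one batch of $2^{O(k/m^2)}\poly(k/\eps)\log n$ samples, suitably reweighted, evaluates every candidate step. The search ends after $O(m\log m)$ steps.

\paragraph{Gaussian testing}
A one-sided tester must exhibit, for every $k$-set, two points that agree on it and whose values differ by more than $2\eta$. Resample each coordinate with probability $\rho$. A given $k$-set is untouched with probability $e^{-O(\rho k)}$, and we show that the value then jumps with probability at least $\eta^2e^{-O(\lambda^2/\rho)}$. The two costs balance at $\rho\approx\lambda/\sqrt k$.

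\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations}
Logarithms are to base $2$, and $\sgn(0)=1$. For $A\subseteq[n]$, the point $x^A$ is $x$ with the coordinates outside $A$ set to $0$. For $p\in[0,1]^n$, the random set $A\sim p$ contains each $i$ independently with probability $p_i$. In the upper bounds we clip $\tf$ to $[-1,1]$, which does not increase its error. We may also increase $\eta$, since this only admits more oracles. Define
\[\Phi(A)\triangleq\E_{x\sim\cD}|\tf(x)-\tf(x^A)|.\]
When $|A|\le k$, the function $x\mapsto\tf(x^A)$ is a $k$-junta, which gives the following.

\begin{obs}\label{obs:far}
If $f$ is $\eps$-far under $\cD$ and $|A|\le k$, then $\Phi(A)\ge\eps-\eta$.
\end{obs}

\begin{fact}[\cite{JS68}]\label{fact:median}
A sum of independent Bernoulli variables with integer mean $k$ has median $k$. Consequently, $\Pr_{A\sim p}[|A|\le k]\ge1/2$ whenever $\sum_ip_i\le k$.
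\end{fact}

Under $\cN(0,I_n)$, let $\infl_h(T)\triangleq\E|h(x)-h(y)|$, where $y$ is $x$ with the coordinates in $T$ resampled.

\begin{lem}[{\cite{BWY15}; in this form, \cite[Lemma 7.5]{ABJS26}}]\label{lem:partition}
Let $h$ be $\eps$-far under $\cN(0,I_n)$. Assign the coordinates independently and uniformly to $Ck^2$ buckets, for a large constant $C$. With probability at least $0.99$, every union $S$ of $k$ buckets has $\infl_h([n]\setminus S)\ge\eps/4$.
\end{lem}

For $w:\F_2^\ell\to\{\pm1\}$, write $\chi_a(v)=(-1)^{a\cdot v}$ and $\widehat w(a)=\E_v[w(v)\chi_a(v)]$. We use the identities
\begin{equation}\label{eq:fourier}
\sum_a\widehat w(a)^2=1,\qquad \sum_a\widehat w(a)^4=\E_{v,v',v''}[w(v)w(v')w(v'')w(v+v'+v'')].
\end{equation}

\section{Distribution-Free Junta Testing}\label{sec:df}

\begin{theo}\label{thm:df}
For functions $f:\R^n\to[-1,1]$ and $\lambda\le\lambda_0$, there exist
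\begin{itemize}
\item[(i)] a distribution-free tester with $2^{O(\lambda^2k\log^2(1/\lambda))}\poly(k/\eps)\log n$ queries, and
\item[(ii)] a one-sided distribution-free tester with $2^{O(\lambda k)}\poly(k/\eps)\log n$ queries.
\end{itemize}
\end{theo}

In this section we assume $\lambda\ge\lambda_0/k$, increasing $\eta$ if necessary. At $\lambda=\lambda_0/k$ both exponents are $O(1)$, so nothing is lost.

\subsection{The two-sided tester}

Let $H(p)\triangleq\E_{A\sim p}\Phi(A)$. Fix an integer $m\ge2$, to be chosen later, and put $b\triangleq\lceil k/(m^2\log m)\rceil$. For $p\in[0,1]^n$, let $\bar p_i\triangleq\min\{p_i,1-m^{-2}\}$. To \emph{lower} coordinate $i$ at rate $\delta$ is to replace $p_i$ by
\[\max\Big\{0,\ \bar p_i-\delta\sqrt{\bar p_i(1-\bar p_i)}\Big\}.\]
The algorithm uses estimates $\hH$ of $H$. We call an estimate \emph{accurate} if its error is at most $\eta$.

\begin{alg}[\textsc{Fractional-Elimination}]\label{alg:two}\leavevmode
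\begin{enumerate}
\item Among the vectors that equal $1$ on $k$ coordinates and $1-m^{-2}$ on the rest, let $p$ minimize $\hH$.
\item While $\sum_ip_i>k$, let $P=\{i:p_i>0\}$ and $t=|P|-k$, and do the following.
\begin{enumerate}
\item If $t>k/m$, set $\delta=m^{-1}\sqrt{k/\min\{t,k\}}$. Let $p^U$ denote $p$ with the coordinates in $U$ lowered at rate $\delta$. Choose a $t$-set $T\subseteq P$ that minimizes
\[\max\{\hH(p^U):U\subseteq T,\ |U|\le k\},\]
and replace $p$ by $p^T$.
\item If $t\le k/m$, consider all ways of setting $\min\{t,b\}$ coordinates in $P$ to zero. Replace $p$ by the resulting vector with the least $\hH$.
\end{enumerate}
\item \textsc{Accept} if $\hH(p)\le\eps/4$, and \textsc{Reject} otherwise.
\end{enumerate}
\end{alg}

Step 1 and the iterations of Step 2 are called \emph{rounds}. We first count them. The count does not depend on the accuracy of the estimates.

\begin{cl}\label{cl:one-coordinate}
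Let $1/m\le\delta\le1$. If a coordinate is lowered $j$ times, each time from a positive value and at rate at least $\delta$, and ends at the value $1-u$, then
\[j\le1+3\log(m\delta)+12\sqrt u/\delta.\]
\end{cl}

\begin{proof}
Consider a lowering with $\bar p_i=1-v$ that ends at $1-v'$. Note that $v\ge m^{-2}$. If $v\le1/2$, then $v'\ge v+\delta\sqrt{v/2}$. There are three cases.
\begin{itemize}
\item If $v\le1/2$ and $v<\delta^2$, then $v'\ge1.7v$. This happens at most $1+\log_{1.7}(m^2\delta^2)\le1+3\log(m\delta)$ times.
\item If $\delta^2\le v\le1/2$, then $(\sqrt v+\delta/4)^2\le v+\frac9{16}\delta\sqrt v\le v'$. This happens at most $4\sqrt u/\delta$ times.
\item If $v>1/2$, put $s=1-v$. The new value is either $0$ or at most $s-\delta\sqrt{s/2}$. In the second case its square root is at most $\sqrt s-\delta/4$. This happens at most $1+4/\delta$ times, and only if $u>1/2$, so at most $8\sqrt u/\delta$ times.\qedhere
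\end{itemize}
\end{proof}

\begin{lem}\label{lem:rounds}
Algorithm~\ref{alg:two} has $O(m\log m)$ rounds.
\end{lem}

\begin{proof}
The value of $t$ never increases. While $t>k$ the rate is $1/m$, so each coordinate is lowered at most $13m$ times. After $26m$ such rounds, each coordinate still in $P$ has belonged to $P\setminus T$ at least $13m$ times. As $|P\setminus T|=k$ in every round, at most $2k$ coordinates remain. So at most $26m$ rounds have $t>k$.

Next, fix an integer $e\ge0$ with $2^e<m$, and let $\tau=k/2^e$. Suppose $S\ge1$ rounds of type (a) have $\tau/2<t\le\tau$. Their rates are at least $\delta=m^{-1}\sqrt{k/\tau}\in[1/m,1]$. Let $P_0$ be the support before the first of them, so $|P_0|\le k+\tau\le2k$. Let $u_i=1-p_i$ just before the last of them. The loop condition gives $\sum_{i\in P_0}u_i<\tau$. The first $S-1$ rounds perform at least $(S-1)\tau/2$ lowerings. By Claim~\ref{cl:one-coordinate} and Cauchy--Schwarz,
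\[(S-1)\tau/2\le2k(1+3\log m)+12\sqrt{2k\tau}/\delta=2k(1+3\log m)+12\sqrt2\,m\tau.\]
Thus $S=O(2^e\log m+m)$, and the sum over $e$ is $O(m\log m)$.

Finally, there are at most $\lceil k/(mb)\rceil\le\lceil m\log m\rceil$ rounds of type (b).
\end{proof}

\begin{lem}\label{lem:estimate}
All estimates of one round, or of Step 3, can be made accurate with probability $1-\beta$ using $2^{O(k/m^2)}\poly(k,m,1/\eta)\log(n/\beta)$ queries.
\end{lem}

\begin{proof}
Draw $x\sim\cD$ and $A\sim\bar p$, and let $Y=|\tf(x)-\tf(x^A)|\le2$. Let $r\in[0,1]^n$ vanish wherever $\bar p$ does, and let $W_r(A)$ be the ratio of the probabilities of $A$ under $r$ and under $\bar p$. Then $\E[W_rY]=H(r)$, and
\[\E[W_r^2]=\prod_{i:\bar p_i>0}\left(1+\frac{(r_i-\bar p_i)^2}{\bar p_i(1-\bar p_i)}\right).\]
In Step 2(a) we need $r=p^U$ for $|U|\le\min\{t,k\}$. The fraction above is at most $\delta^2$ for $i\in U$. It is at most $2/m^2$ when $r_i=1$, which holds for at most $k$ coordinates, and it is zero otherwise. Hence $\E[W_r^2]\le e^{3k/m^2}$. The same bound holds in Step 1, with the constant vector $1-m^{-2}$ as $\bar p$. There are at most $(n+1)^k$ vectors $r$. A median of means estimates them all from one batch of $O(e^{3k/m^2}\eta^{-2}k\log(n/\beta))$ draws.

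In Steps 2(b) and 3 we estimate each vector by direct sampling. In Step 2(b) we have $|P|\le2k$, so the number of vectors is at most
\[(2ek/b)^b\le(2em^2\log m)^{1+k/(m^2\log m)}=2^{O(k/m^2)}\poly(m).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:df}(i)]
Let $R=O(m\log m)$ be the bound of Lemma~\ref{lem:rounds}. Take $m=\lfloor c_1/(\lambda\log(1/\lambda))\rfloor$. If $c_1$ and then $\lambda_0$ are small enough constants, we have $m\ge2$ and $(4R+3)\eta\le\eps/4$. Apply Lemma~\ref{lem:estimate} with $\beta=1/(3R+3)$. With probability at least $2/3$ all estimates are accurate, and we assume that they are.

\textbf{Completeness:} Suppose that $f$ depends only on the $k$-set $J$. Define
\[G(p)\triangleq\E_{A\sim p}\ \E_{x\sim\cD}|\tf(x)-f(x^A)|.\]
Then $G$ depends only on the coordinates of $p$ in $J$, and $G(1,\dots,1)\le\eta$. Also $|G-H|\le\eta$, so $|G-\hH|\le2\eta$.

We claim that each round increases $G$ by at most $4\eta$, where Step 1 is regarded as starting from $(1,\dots,1)$. In Steps 1 and 2(b), some candidate leaves $J$ unchanged, and the claim follows. In Step 2(a), some $t$-set $T^*\subseteq P$ avoids $J$. Every $U\subseteq T^*$ has $\hH(p^U)\le G(p)+2\eta$, so the maximum for the chosen set $T$ obeys the same bound. As $|T\cap J|\le k$,
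\[G(p^T)=G(p^{T\cap J})\le\hH(p^{T\cap J})+2\eta\le G(p)+4\eta.\]
In Step 3, therefore, $\hH(p)\le(4R+3)\eta\le\eps/4$.

\textbf{Soundness:} In Step 3 we have $\sum_ip_i\le k$. If $f$ is $\eps$-far, Observation~\ref{obs:far} and Fact~\ref{fact:median} give $\hH(p)\ge(\eps-\eta)/2-\eta>\eps/4$.

\textbf{Query complexity:} We have $k/m^2=O(\lambda^2k\log^2(1/\lambda))$, $m=O(k)$ and $1/\eta=O(k/\eps)$. Lemmas~\ref{lem:rounds} and~\ref{lem:estimate} give the bound.
\end{proof}

\subsection{The one-sided tester}

Now let $m\triangleq\lfloor1/(4\lambda)\rfloor$ and $\beta\triangleq(1-1/m)^k=2^{-O(\lambda k)}$.

\begin{alg}[\textsc{Refute-Candidates}]\leavevmode
\begin{enumerate}
\item Let $\cV$ be the family of all $k$-subsets of $[n]$.
\item Repeat $O(mk\log n/(\eps^2\beta))$ times, stopping if $\cV$ becomes empty:
\begin{enumerate}
\item Draw $x\sim\cD$ and a uniform $J\in\cV$. Assign each $i\notin J$ independently and uniformly to one of the sets $T_1,\dots,T_m$.
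\item Query $x$. Zero its coordinates in $T_1,\dots,T_m$ in turn, and query the point after each step.
\item For each $s$ such that step $s$ changes the answer by more than $2\eta$, delete from $\cV$ all sets disjoint from $T_s$.
\end{enumerate}
\item \textsc{Reject} if $\cV$ is empty, and \textsc{Accept} otherwise.
\end{enumerate}
\end{alg}

\begin{proof}[Proof of Theorem~\ref{thm:df}(ii)]
\textbf{Completeness:} If $f$ depends only on some $k$-set, that set is never deleted.

\textbf{Soundness:} Fix an iteration. By Observation~\ref{obs:far}, $\Phi(J)\ge3\eps/4$. So with probability at least $\eps/8$ we have $|\tf(x)-\tf(x^J)|>\eps/2$, and then some step changes the answer by more than $\eps/(2m)\ge2\eta$.

Let $\pi(T)$ be the fraction of $\cV$ that is disjoint from $T$. Let $\mu$ be the law of a set that contains each element of $[n]$ independently with probability $1/m$. Given $J$, the law of $T_s$ is $\mu$ conditioned on avoiding $J$, an event of probability $\beta$. Hence
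\[\Pr[T_s=T]=\mu(T)\pi(T)/\beta,\qquad\text{and so}\qquad\Pr[\pi(T_s)<\gamma\beta]\le\gamma\quad\text{for all }\gamma>0.\]
Take $\gamma=\eps/(16m)$ and a union bound over $s$. With probability at least $\eps/16$, the iteration deletes at least a $\gamma\beta$ fraction of $\cV$. Each iteration thus multiplies $\E|\cV|$ by at most $1-\eps^2\beta/(256m)$. Initially $|\cV|\le n^k$, so at the end $\E|\cV|\le1/3$.

\textbf{Query complexity:} An iteration uses one sample and $m+1=O(k)$ queries.
\end{proof}

\section{Junta Testing under the Gaussian}\label{sec:gauss}

\begin{theo}\label{thm:gauss-ub}
For functions $f:\R^n\to[-1,1]$ and $\lambda\le\lambda_0$, there is a one-sided, non-adaptive $\cN(0,I_n)$-tester with $2^{O(\lambda\sqrt k)}\cdot O(k^2\log(2k)/\eps^2)$ queries.
\end{theo}

We may assume that $\lambda\ge\lambda_0/\sqrt k$. Put $\theta\triangleq128\lambda\le1/8$ and $\rho\triangleq\theta/\sqrt k$.

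\begin{alg}[\textsc{Sparse-Resampling}]\leavevmode
\begin{enumerate}
\item Partition $[n]$ into $Ck^2$ random buckets, as in Lemma~\ref{lem:partition}.
\item Repeat $O(k\log(2k)\eta^{-2}e^{10\theta\sqrt k})$ times: draw $x\sim\cN(0,I_n)$, and obtain $y$ by resampling each bucket independently with probability $\rho$. If $|\tf(x)-\tf(y)|>2\eta$, record the set of resampled buckets.
\item \textsc{Accept} if some set of $k$ buckets meets every recorded set, and \textsc{Reject} otherwise.
\end{enumerate}
\end{alg}

\subsection{An inequality for large jumps}

\begin{lem}\label{lem:jump}
Let $\mu=\mu_1\otimes\dots\otimes\mu_N$ be a product probability measure, and let $h$ be a measurable function with values in $[-1,1]$. Let $0<\rho\le1/2$, $0<\theta\le1/8$ and $\eta\ge0$. Draw $x,x'\sim\mu$ independently, and obtain $y$ from $x$ by resampling each coordinate independently with probability $\rho$. Then
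\[\frac\theta4\,\E|h(x)-h(x')|\le2\eta+2e^{4\theta^2/\rho}\,\Pr\big[|h(x)-h(y)|>2\eta\big]^{1/2}.\]
\end{lem}

\begin{proof}
Fix $a\in[-1,1]$, and let $B=\{h>a\}$ and $\alpha=\mu(B)$. We reweight the pair $(x,y)$ so that $x$ keeps its law while $y$ becomes more likely to lie in $B$.

Let $Z_i=\Pr[y\in B\mid y_1,\dots,y_i]$ and $v_i=\E[(Z_i-Z_{i-1})^2\mid y_{<i}]$. Let $\tau$ be the largest $i\le N$ with $v_1+\dots+v_i\le1/2$. The event $\tau\ge i$ is determined by $y_{<i}$. Since $\E\sum_iv_i=\alpha(1-\alpha)$, Markov's inequality gives $\Pr[\tau<N]\le2\alpha(1-\alpha)$. As $Z_N\in\{0,1\}$,
\begin{equation}\label{eq:var}
\Var[Z_\tau]=\alpha(1-\alpha)-\E[Z_\tau(1-Z_\tau)]\ge\alpha(1-\alpha)/2.
\end{equation}

Put $M_i=1+\theta(Z_{\min\{i,\tau\}}-\alpha)\ge1/2$. Given $y_{<i}$, write $M_i/M_{i-1}=1+d_i(y_i)$. The function $d_i$ has mean zero under $\mu_i$, and $|d_i|\le2\theta\le1/4$. By the choice of $\tau$, we always have $\sum_i\|d_i\|_{L^2(\mu_i)}^2\le2\theta^2$. Let $d_i^+,d_i^-$ be the positive and negative parts of $d_i$, and let $b_i$ be their common mean. Define
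\[W_i\triangleq\begin{cases}1+\big(d_i^-(x_i)+d_i^+(y_i)\big)/\rho&\text{if coordinate $i$ is resampled,}\\[2pt]1-\big(d_i^-(x_i)+b_i\big)/(1-\rho)&\text{otherwise.}\end{cases}\]
Then $W_i\ge0$, and $W_i$ has mean $1$ given the history of the first $i-1$ coordinates. So $W=\prod_iW_i$ is the density of a probability measure $\nu$. Under $\nu$, given the history, the densities of $x_i$ and $y_i$ with respect to $\mu_i$ are, respectively,
\[(\rho+d_i^-+b_i)+(1-\rho-d_i^--b_i)=1,\qquad(\rho+b_i+d_i^+)+(1-\rho-d_i^--b_i)=1+d_i.\]
Hence, under $\nu$, the point $x$ has law $\mu$ and the point $y$ has density $M_N$. In particular,
\begin{equation}\label{eq:gain}
\nu(y\in B)=\alpha+\theta\,\Var[Z_\tau].
\end{equation}

Under the original measure, the conditional variance of $W_i$ is
\[\kappa_i=\frac{\E(d_i^-(x_i)+d_i^+(x_i'))^2}{\rho}+\frac{\E(d_i^-(x_i)+b_i)^2}{1-\rho}\le\frac4\rho\|d_i\|_{L^2(\mu_i)}^2.\]
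The partial products of $W_i^2/(1+\kappa_i)$ form a martingale of mean $1$, and $\prod_i(1+\kappa_i)\le e^{8\theta^2/\rho}$ always. Therefore $\E[W^2]\le e^{8\theta^2/\rho}$.

Let $E$ be the event $|h(x)-h(y)|>2\eta$. If $y\in B$, then $h(x)>a-2\eta$ or $E$ occurs. By \eqref{eq:var}, \eqref{eq:gain} and Cauchy--Schwarz,
\[\tfrac\theta2\,\alpha(1-\alpha)\le\mu(a-2\eta<h\le a)+e^{4\theta^2/\rho}\Pr[E]^{1/2}.\]
Integrate over $a\in[-1,1]$. The integral of $\alpha(1-\alpha)$ is $\frac12\E|h(x)-h(x')|$, and the first term on the right integrates to at most $2\eta$.
\end{proof}

\subsection{Analysis of the Gaussian tester}

\begin{proof}[Proof of Theorem~\ref{thm:gauss-ub}]
\textbf{Completeness:} If $f$ is a $k$-junta, the buckets containing its relevant coordinates meet every recorded set.

\textbf{Soundness:} If $f$ is $\eps$-far, then $\tf$ is $(\eps/2)$-far. By Lemma~\ref{lem:partition}, with probability at least $0.99$, every union $S$ of $k$ buckets has $\infl_{\tf}([n]\setminus S)\ge\eps/8$. Fix a set of $k$ buckets, with union $S$. Apply Lemma~\ref{lem:jump} for each fixed value of $x_S$, with the other buckets as coordinates, and average using Jensen's inequality. This gives
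\[4\eta=\frac\theta4\cdot\frac\eps8\le2\eta+2e^{4\theta\sqrt k}\sqrt{P_S},\]
where $P_S$ is the probability of recording a set, given that none of the $k$ buckets is resampled. So $P_S\ge\eta^2e^{-8\theta\sqrt k}$. Since $(1-\rho)^k\ge e^{-2\theta\sqrt k}$, each iteration records a set avoiding the $k$ buckets with probability at least $\eta^2e^{-10\theta\sqrt k}$. A union bound over the at most $(Ck^2)^k$ choices of buckets finishes the argument.

\textbf{Query complexity:} Each iteration makes two queries, and $\eta^{-2}=O(k/\eps^2)$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

We first define the hard distribution and state the three lower bounds. Below, $c>0$ is an absolute constant, and the standing assumptions $\eps\le1/16$ and $\lambda\le\lambda_0$ apply.

\begin{defi}[The distribution $\cD^*$]
Let $\ell=4k$ and $n=2^\ell$, and index the coordinates by $v\in\F_2^\ell$. Independently draw $y\sim\cN(0,I_n)$, a uniform $a\in\F_2^\ell$ and a uniform sign $\xi$. Then $\cD^*$ is the law of the point $x$ with $x_v=\xi\,\chi_a(v)\,|y_v|$.
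\end{defi}

Clearly $\|x\|_2=\|y\|_2$. Three distinct points of $\F_2^\ell$ are affinely independent, so any three coordinates of $x$ are independent standard Gaussians.

\begin{theo}\label{thm:known}
For all sufficiently large $k$, every $\cD^*$-tester makes $\Omega(2^{c\lambda^2k})$ queries. Every one-sided $\cD^*$-tester makes at least $e^{\lambda k/32}$ queries.
\end{theo}

\begin{theo}\label{thm:unknown}
For $n\ge2k$, every distribution-free tester makes $\Omega(e^{\lambda^2k/64}+\log(n/k))$ queries. Every one-sided distribution-free tester makes at least $e^{\lambda k/8}$ queries.
\end{theo}

\begin{theo}\label{thm:gauss-lb}
For $n\ge2k$, every one-sided $\cN(0,I_n)$-tester makes at least $e^{\lambda\sqrt k/64}$ queries.
\end{theo}

\subsection{One-sided testers and Lipschitz functions}

\begin{lem}\label{lem:lipschitz}
Let $N\le n$, let $\pi_1,\dots,\pi_N$ be measurable maps from $\R$ to a finite set $\Sigma$, and write $\pi(x)=(\pi_i(x_i))_{i\le N}$. Suppose $h:\Sigma^N\to[-1,1]$ satisfies $|h(w)-h(w')|\le K\eps\,d(w,w')$, where $d$ is the fraction of positions in which two words differ. If $f=h\circ\pi$ is $\eps$-far under $\cD$, then every one-sided $\cD$-tester makes at least $e^{\lambda k/K}$ queries.
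\end{lem}

\begin{proof}
Suppose the tester makes $q<e^{\lambda k/K}$ queries, and run it with $\tf=f$. As $\Sigma^N$ is finite, there is a set $Q$ of at most $q$ words such that, with positive probability, the tester rejects after querying only points of $\pi^{-1}(Q)$.

If $w,w'\in Q$ have $|h(w)-h(w')|>2\eta$, then $d(w,w')>2\lambda/K$. Such a pair agrees on $k$ independent uniform positions with probability at most $e^{-2\lambda k/K}$. By a union bound, some set $J$ of at most $k$ positions separates all these pairs.

Let $g(x)$ be the midpoint of the least and greatest values of $h$ on $\{w\in Q:w_J=\pi(x)_J\}$, or $0$ if this set is empty. Then $g$ is a $k$-junta. The function that equals $f$ on $\pi^{-1}(Q)$ and $g$ elsewhere is an $\eta$-approximate oracle for $g$. It is rejected with positive probability, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss-lb}]
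Let $A=16\eps$ and $f(x)=A\cos\big(k^{-1/2}\sum_{i\le2k}\sgn(x_i)\big)$. Then
\[\E[f^2]=\tfrac12A^2\big(1+\cos^{2k}(2/\sqrt k)\big)\ge A^2/2.\]
A $k$-set $J$ leaves at least $k$ of the signs free, so $|\E[f\mid x_J]|\le A\cos^k(1/\sqrt k)\le Ae^{-1/2}$. Hence every $k$-junta $g$ has $\E(f-g)^2\ge A^2(1/2-1/e)\ge A^2/8$. Clipping $g$ to $[-A,A]$ only brings it closer to $f$, and after clipping, $\E|f-g|\ge\E(f-g)^2/(2A)\ge\eps$. So $f$ is $\eps$-far. Changing one sign changes $f$ by at most $2A/\sqrt k$, and Lemma~\ref{lem:lipschitz} applies with $N=2k$ and $K=64\sqrt k$.
\end{proof}

\subsection{Construction of the hard instances for $\cD^*$}

Let $\phi(s)\triangleq\max\{0,4s-3\}$ on $[0,1]$. This function is $4$-Lipschitz, vanishes for $s\le3/4$, and has $\phi(1)=1$. For a point $x$, let $w=\sgn(x)$, viewed as a function $\F_2^\ell\to\{\pm1\}$. Let $a_w$ be the first maximizer of $|\widehat w(a)|$ in some fixed order.

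\paragraph{Far functions}
For $\sigma:\F_2^\ell\to\{\pm1\}$, define
\[f_\sigma(x)\triangleq2\eps\,\sigma(a_w)\,\phi(|\widehat w(a_w)|)=2\eps\sum_a\sigma(a)\,\phi(|\widehat w(a)|).\]
The two expressions agree because, by \eqref{eq:fourier}, at most one coefficient exceeds $3/4$ in absolute value. The \textsc{No} instance is $f_\sigma$ for a uniformly random $\sigma$, with an exact oracle.

\begin{cl}\label{cl:far}
For large $k$, the function $f_\sigma$ is $\eps$-far under $\cD^*$ with probability at least $0.99$.
\end{cl}

\begin{proof}
There are at most $2^{\ell(\ell+1)}$ affine subspaces of $\F_2^\ell$. Consider one of dimension at least $3k$. By Hoeffding's inequality, $\sigma$ takes each sign on at least a quarter of it, except with probability $2\exp(-2^{3k}/8)$. For large $k$, this holds for all such subspaces with probability at least $0.99$. Fix such a $\sigma$.

Under $\cD^*$ we have $f_\sigma(x)=2\eps\sigma(a)$ almost surely. Given any $k$ coordinates of $x$, the pair $(\xi,a)$ is uniform subject to $k$ affine equations over $\F_2$. So $a$ is uniform on an affine subspace of dimension at least $3k$. Thus $f_\sigma$ takes each of the values $\pm2\eps$ with conditional probability at least $1/4$, and its conditional expected distance from any constant is at least $\eps$.
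\end{proof}

\paragraph{Juntas}
Let $t=\lfloor k/10^5\rfloor$. Independently and uniformly choose an affine map $\gamma(z)=Mz+b$ from $\F_2^t$ to $\F_2^\ell$, points $z_1,\dots,z_k\in\F_2^t$, and a function $\psi:\F_2^t\to\{\pm1\}$. For $u\in\F_2^t$, put
\[e_w(u)\triangleq\frac1k\sum_{j=1}^kw(\gamma(z_j))\,\chi_u(z_j).\]
Let $u_w$ be the first maximizer of $|e_w(u)|$, and define
\[g(x)\triangleq2\eps\,\psi(u_w)\,\phi(|e_w(u_w)|).\]
This function reads only the coordinates $\gamma(z_1),\dots,\gamma(z_k)$, so it is a $k$-junta. The \textsc{Yes} instance is $g$, with the oracle that returns the point of $[g(x)-\eta,g(x)+\eta]$ nearest to $f_{\psi\circ M^\top}(x)$.

Say that $x$ is \emph{masked} by $(\gamma,z_1,\dots,z_k)$ if $|g(x)-f_{\psi\circ M^\top}(x)|\le\eta$ for every $\psi$. At a masked point the oracle returns exactly $f_{\psi\circ M^\top}(x)$.

\begin{lem}\label{lem:mask}
Every fixed $x\in\R^n$ is masked except with probability $O(2^{-c\lambda^2k})$.
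\end{lem}

\begin{proof}
We may assume that $\lambda^2k\ge1$. Write $s=|\widehat w(a_w)|$, $u^*=M^\top a_w$, $w'=w\circ\gamma$ and $\delta=\lambda/16$. Consider four events:
\begin{itemize}
\item[(a)] $\big||\widehat{w'}(u^*)|-s\big|\le\delta$;
\item[(b)] $\sum_u\widehat{w'}(u)^4\le\sum_a\widehat w(a)^4+0.01$;
\item[(c)] $|e_w(u)-\widehat{w'}(u)|\le0.01$ for all $u$;
\item[(d)] $|e_w(u^*)-\widehat{w'}(u^*)|\le\delta$.
\end{itemize}

For (a), the number $\chi_{a_w}(b)\,\widehat{w'}(u^*)$ is the average of $w\chi_{a_w}$ over the $2^t$ points $\gamma(z)$. These are uniform and pairwise independent. By Chebyshev's inequality, (a) fails with probability at most $2^{-t}/\delta^2\le256k2^{-t}$.

For (b), note that $\gamma(z+z'+z'')=\gamma(z)+\gamma(z')+\gamma(z'')$. By \eqref{eq:fourier}, $\sum_u\widehat{w'}(u)^4$ is the average, over all triples $(z,z',z'')$, of
\[w(\gamma(z))\,w(\gamma(z'))\,w(\gamma(z''))\,w\big(\gamma(z)+\gamma(z')+\gamma(z'')\big).\]
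Affinely independent points have independent uniform images under $\gamma$. So if two triples together form six affinely independent points, their terms are independent, each with mean $\sum_a\widehat w(a)^4$. Six uniform points of $\F_2^t$ are affinely dependent with probability at most $31\cdot2^{-t}$. Hence
\[\E\Big(\sum_u\widehat{w'}(u)^4-\sum_a\widehat w(a)^4\Big)^2\le124\cdot2^{-t},\]
and (b) fails with probability $O(2^{-t})$.

Given $\gamma$, each $e_w(u)$ is an average of $k$ independent signs with mean $\widehat{w'}(u)$. By Hoeffding's inequality, (c) fails with probability at most $2^{t+1}e^{-k/20000}$, and (d) fails with probability at most $2e^{-\lambda^2k/512}$. The four failure probabilities sum to $O(2^{-c\lambda^2k})$.

Suppose all four events hold. We have $\sum_a\widehat w(a)^4\le s^2$ by \eqref{eq:fourier}, and $\widehat{w'}(u^*)^4\ge s^4-4\delta$ by (a). So (b) gives, for every $u\ne u^*$,
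\[\widehat{w'}(u)^4\le s^2-s^4+4\delta+0.01\le0.27.\]
By (c), $|e_w(u)|\le0.27^{1/4}+0.01<3/4$. It follows that $g(x)=2\eps\,\psi(u^*)\,\phi(|e_w(u^*)|)$, since both sides vanish if $u_w\ne u^*$. On the other hand, $f_{\psi\circ M^\top}(x)=2\eps\,\psi(u^*)\,\phi(s)$. By (a) and (d), the two values differ by at most $2\eps\cdot4\cdot2\delta=\eta$.
\end{proof}

\subsection{Indistinguishability under $\cD^*$}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Take a tester with $q$ queries and fix its randomness, including any samples from $\cD^*$. Answering a query $x$ with $f_\sigma(x)$ requires only the bit $\sigma(a_w)$. So the run on $f_\sigma$ is a decision tree that reads bits of $\sigma$. A leaf determines at most $q$ query points, a set $L\subseteq\F_2^\ell$ of at most $q$ positions read, their values, and the verdict. On the \textsc{No} instance, it is reached with probability $2^{-|L|}$.

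Fix a leaf. Call $(\gamma,z_1,\dots,z_k)$ \emph{good} for it if all its query points are masked and $M^\top$ is injective on $L$. By Lemma~\ref{lem:mask}, the probability of not being good is at most
\[\beta=O(q2^{-c\lambda^2k})+q^22^{-t}.\]
For a good choice, $\psi\circ M^\top$ takes the leaf's values on $L$ with probability $2^{-|L|}$. When it does, induction over the queries shows that the run on the \textsc{Yes} instance has the leaf's queries, answers and verdict. These events are disjoint for different leaves. Summing over the rejecting leaves and averaging over the tester's randomness gives
\[\Pr[\text{reject \textsc{Yes}}]\ge(1-\beta)\Pr[\text{reject \textsc{No}}].\]
The left side is at most $1/3$, and $\Pr[\text{reject \textsc{No}}]\ge0.66$ by Claim~\ref{cl:far}. So $\beta\ge0.49$. This proves the first bound, after decreasing $c$.

For the second, fix an $\eps$-far $f_\sigma$. If two sign patterns differ in a fraction $d$ of the positions, each Fourier coefficient differs by at most $2d$. At most two terms of the sum defining $f_\sigma$ are non-zero at either pattern, so the values differ by at most $2\cdot2\eps\cdot4\cdot2d=32\eps d$. Apply Lemma~\ref{lem:lipschitz} with $K=32$.
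\end{proof}

\subsection{Unknown distributions in dimension $n\ge2k$}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
We may suppose that the tester first draws $q\ge1$ samples and then makes $q$ queries.

\textbf{The distributions:} Let $\F$ be a finite field of characteristic $2$ with distinct non-zero elements $\omega_1,\dots,\omega_n$. Let $\sigma:\F\to\{\pm1\}$ take each value equally often. Let $N=100q^2$, and draw independent Gaussian \emph{labels} $y(j,i,b)$ for $j\in[N]$, $i\in[n]$ and $b\in\F$. Almost surely they are distinct. For $j\in[N]$ and a polynomial $P$ over $\F$ of degree at most $k$, define a point of \emph{cluster} $j$ and its sign by
\[z^{j,P}\triangleq\big(y(j,i,P(\omega_i))\big)_{i\in[n]},\qquad s(z^{j,P})\triangleq\sigma(P(0)).\]
Let $Z_{\rm no}$ consist of all these points, and let $Z_{\rm yes}$ consist of one independent uniform point from each cluster. The reference distribution is uniform on $Z_{\rm no}$ or on $Z_{\rm yes}$, respectively.

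Distinct points of $Z_{\rm no}$ agree in at most $k\le n/2$ coordinates. Any $k$ coordinates of a uniform point of $Z_{\rm no}$ leave $P(0)$ uniform. So every function that equals $\eps s(z)$ on $Z_{\rm no}$ is $\eps$-far under the uniform distribution on $Z_{\rm no}$.

Under either distribution, the samples lie in distinct clusters with probability at least $0.99$. Given this, they form a set $S$ of $q$ independent Gaussian points with independent uniform signs. Call a run \emph{ideal} if its answers are computed from $S$, its signs and independent randomness. The labels that do not occur in $S$ are independent of an ideal run, so almost surely none of them appears in its queries. Consequently:
\begin{itemize}
\item[$(*)$] A query of an ideal run agrees with each point of $Z_{\rm no}\setminus S$ in at most $k$ coordinates. If the samples come from $Z_{\rm yes}$, it agrees with each point of $Z_{\rm yes}\setminus S$ in no coordinate.
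\end{itemize}

\textbf{The exponential bounds:} Let $\agr(x,z)$ be the fraction of coordinates in which $x$ and $z$ agree. For $Z\subseteq Z_{\rm no}$, put
\[f_Z(x)\triangleq\eps\sum_{z\in Z}s(z)\,\phi(\agr(x,z)).\]
At most one term is non-zero. The \textsc{No} instance is $f_{Z_{\rm no}}$ with an exact oracle. It satisfies Lemma~\ref{lem:lipschitz} with $K=8$, where $\pi_i$ records which label, if any, equals $x_i$. This proves the one-sided bound.

For the \textsc{Yes} instance, let $J$ be a list of $k$ independent uniform coordinates, and take the $k$-junta
\[g(x)\triangleq\eps\sum_{z\in Z_{\rm yes}}s(z)\,\phi(\agr(x_J,z_J)).\]
Here too at most one term is non-zero. The oracle returns the point of $[g(x)-\eta,g(x)+\eta]$ nearest to $f_{Z_{\rm yes}}(x)$.

Consider the ideal run whose answers are given by $f_S$. By $(*)$, the \textsc{No} run coincides with it. So does the \textsc{Yes} run, provided that $|\agr(x_J,z_J)-\agr(x,z)|\le\lambda/8$ for every ideal query $x$ and every $z\in S$, because then $|g(x)-f_S(x)|\le\eta$. The ideal run is independent of $J$, so Hoeffding's inequality bounds the probability of a violation by $2q^2e^{-\lambda^2k/32}$. Hence $1/3\le0.02+2q^2e^{-\lambda^2k/32}$, and $q=\Omega(e^{\lambda^2k/64})$.

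\textbf{The logarithmic bound:} We keep the distributions and use exact oracles. Draw a uniform $i^*\in[n]$. The \textsc{Yes} function equals $\eps s(z)$ if $x_{i^*}=z_{i^*}$ for some $z\in Z_{\rm yes}$, and $0$ otherwise. It is a $1$-junta. The \textsc{No} function equals $\eps s(z)$ if $z$ is the unique point of $Z_{\rm no}$ that agrees with $x$ in more than $k$ coordinates including $i^*$. It equals $0$ if there is no such unique point.

The ideal run uses the \textsc{Yes} rule with $S$ in place of $Z_{\rm yes}$. By $(*)$, it coincides with the \textsc{Yes} run. It differs from the \textsc{No} run only if one of its queries agrees with some $z\in S$ in a set of at most $k$ coordinates that contains $i^*$. All answers lie in $\{0,\pm\eps\}$. So, given $S$ and the tester's randomness, the queries belong to a set of at most $3^q$ points that does not depend on $i^*$. Hence $1/3\le0.02+3^qqk/n$, and $q=\Omega(\log(n/k))$.
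\end{proof}

\end{document}
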